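\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\KC}{\mathsf{K}}

\begin{document}
\title{The Secrecy Capacity of the Degraded Relay Eavesdropper Channel with Non-Causal State at Transmitter and Relay Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the finite-alphabet relay eavesdropper channel whose i.i.d.\ state is known non-causally to the transmitter and the relay. We assume that the legitimate receiver is physically degraded with respect to the relay, and the eavesdropper with respect to the receiver. We prove that no algorithm, given such a channel with rational probabilities, approximates its secrecy capacity to within any fixed number of bits. This holds even if the relay observes exactly the receiver's output, and even if the secrecy requirement is dropped. The proof is a reduction from the undecidability of subgroup tests, established by Bowen, Chapman, Lubotzky and Vidick. We also find the exact worst case of the decode-and-forward (DF) rate with Gel'fand--Pinsker binning when there is no eavesdropper. On physically degraded channels this rate is at least half of the capacity, and the constant $1/2$ cannot be improved, even for the $k$-letter extension of the rate with any fixed $k$.
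\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{T}{he} study of secrecy that began with Shannon \cite{shannon} led to single-letter capacity formulas for the wiretap channel, first under degradedness \cite{wyner} and then in general \cite{ck}. Two other formulas of the same period are those of Cover and El Gamal for the physically degraded relay channel \cite{ceg}, where decode-and-forward (DF) is optimal, and of Gel'fand and Pinsker for a channel whose state is known non-causally at the transmitter \cite{gp}.

Achievable rates are known for combinations of these models. Secrecy was combined with state in \cite{chenvinck,gcp} and with relaying in \cite{lai}, and relaying was combined with state in \cite{zaidi07,zaidi10,farsani}. Zarmehi \cite{zarmehi} combined all three in the relay eavesdropper channel with state information (REC-SI), where both the transmitter and the relay know the state sequence, and derived a DF secrecy rate.

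The natural place to look for a matching converse is the physically degraded channel. Without an eavesdropper, DF is indeed optimal there if the state is known causally \cite{sigkim}, if it is also known to the receiver \cite{jafar}, or if the channel is Gaussian with additive state \cite{kss}. These results suggest that the degraded channel with non-causal state should also have a single-letter capacity.

In this paper, we show that it has no computable characterization, even up to a bounded gap. No algorithm approximates the secrecy capacity, or the ordinary capacity, of the finite-alphabet degraded REC-SI to within a fixed number of bits (Theorem~\ref{th1}). We also show that, for degraded channels without an eavesdropper, the worst-case ratio of the DF rate to the capacity is exactly $1/2$, and that no fixed number of letters improves it (Theorem~\ref{th2}).

Both results come from one use of the state. A relay that sees future states can make the interference at the receiver repeat at several time instants, without knowing the message. The receiver then has to learn the interference only once. We build channels on which every nearly optimal code must group the time instants in this way, subject to prescribed local rules. Whether such rules can be met is undecidable, by the theorem on subgroup tests in \cite{bclv,bcv}, which strengthens $\mathrm{MIP}^*=\mathrm{RE}$ \cite{mip}. The main difficulty is the converse. In a degraded channel the relay learns the message during transmission, and it may adapt its inputs to what it has heard.

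Undecidability is known for channels with memory \cite{elkouss}, for network coding \cite{li}, and recently for Gaussian networks \cite{gaussnet} and quantum channels \cite{quantum}. The closest result is that of Peng, described in \cite{gaussnet}, which rules out a one-bit approximation of the capacity of the general relay channel. For degraded relay channels without state no such result is possible, because of \cite{ceg}. Our proofs use random two-source extractors \cite{chor}, privacy amplification \cite{bbcm}, the incompressibility method \cite{livitanyi}, and the Friedgut--Kalai--Naor theorem \cite{fkn}. They also use a rectangle argument from communication complexity \cite{kn}, which is related to dependence balance \cite{hw}.

Section~\ref{sec:model} fixes the notation and the model. Section~\ref{sec:main} presents the uncomputability theorem, Section~\ref{sec:df} treats the DF rate, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

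\section{Notations and System Model}\label{sec:model}
\subsection{Notations}
Logarithms are to base $2$. We write $X^n=(X_1,\dots,X_n)$ for a sequence and $\triangle$ for the symmetric difference of sets. Bit strings are treated as vectors over $\mathbb F_2$. We write $Z=\varnothing$ when $Z$ is constant.

\subsection{System Model}
A discrete memoryless REC-SI has finite alphabets, a state distribution $p(s)$, and a transition law $p(y_2,y,z|x_1,x_2,s)$. The transmitter sends $X_1$, the relay sends $X_2$ and observes $Y_2$, the receiver observes $Y$, and the eavesdropper observes $Z$. The states are i.i.d.\ and independent of the uniform message $M$.

\begin{definition}
In a code of length $n$, the transmitter's input sequence is a function of $(M,S^n)$, the relay's input at time $i$ is a function of $(Y_2^{i-1},S^n)$, and the estimate $\hat M$ is a function of $Y^n$. The encoders may randomize privately. The \emph{secrecy capacity} $C_s$ is the supremum of the rates of code sequences with $\Pr(\hat M\ne M)\to0$ and $\frac1nI(M;Z^n)\to0$. The \emph{capacity} $C$ is defined without the second requirement.
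\end{definition}

Thus $C_s\le C$, with equality if $Z=\varnothing$. For $C$, deterministic encoders suffice.

\begin{definition}
The REC-SI is \emph{degraded} if
\begin{equation}
p(y_2,y,z|x_1,x_2,s)=p(y_2|x_1,x_2,s)\,p(y|y_2,x_2,s)\,p(z|y).
\end{equation}
\end{definition}

\section{Uncomputability of the Secrecy Capacity of the Degraded REC-SI}\label{sec:main}

\begin{theorem}\label{th1}
Fix $\Delta>0$. There is no algorithm that, given a degraded discrete memoryless REC-SI with rational probabilities, outputs a rational number within $\Delta$ of $C_s$. The same is true for $C$. Both statements hold even for channels in which $S$ is uniform, $Y_2=Y$, and $Z$ is a function of $Y$.
\end{theorem}
\begin{proof}
A Turing machine is converted into local rules for grouping time instants, and the rules are converted into a sequence of channels. The details are in Appendix~\ref{app:1}, which uses the two lemmas of Appendix~\ref{app:lem}.
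\end{proof}

\begin{remark}
A maximum of mutual information expressions, involving finitely many letters and auxiliary variables with computable cardinality bounds, can be evaluated numerically to any precision. Hence no such formula stays within a bounded gap of $C_s$ or of $C$ on all degraded channels.
\end{remark}

\begin{remark}
The achievability proof does not use the state at the transmitter, while the converse allows it. Theorem~\ref{th1} therefore also holds when only the relay is informed, which for $Z=\varnothing$ is the degraded model of \cite{zaidi10}.
\end{remark}

\begin{remark}
The capacity $C$ of a degraded channel becomes computable if the state is removed \cite{ceg}, if the relay is removed \cite{gp}, or if the state is known only causally \cite{sigkim}.
\end{remark}

\section{The Worst Case of Decode-and-Forward}\label{sec:df}
\subsection{The DF Rate}
Define
\begin{equation}
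I_1=I(U_1;Y_2|S,U_2),\qquad I_2=I(U_1,U_2;Y)-I(U_1,U_2;S),
\end{equation}
for distributions of the form $p(s)p(u_2|s)p(x_2|u_2,s)p(u_1,x_1|u_2,s)$. The secrecy rate of \cite{zarmehi} is the supremum of $\min\{I_1,I_2\}-I(U_1,U_2;Z)$. We have made explicit that $X_2$ is generated from $(U_2,S)$, as it is in the coding scheme of \cite{zarmehi}. Without this restriction the expression would be positive for $Y_2=Y=X_2$ and $Z=\varnothing$, where $C=0$.

For $Z=\varnothing$ we obtain the DF rate $R_{\rm DF}=\sup\min\{I_1,I_2\}$; see also \cite{zaidi07}. Its $k$-letter extension $R^{(k)}_{\rm DF}$ is $1/k$ times the DF rate of $k$ parallel independent copies of the channel.

\subsection{Ratio to the Capacity}
\begin{theorem}\label{th2}
Every degraded discrete memoryless REC-SI with $Z=\varnothing$ satisfies $R_{\rm DF}\ge C/2$. For every $k\ge1$ and $\epsilon>0$, there is such a channel, with $Y_2=Y$ and $C>0$, for which
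\begin{equation}
R^{(k)}_{\rm DF}\le\left(\tfrac12+\epsilon\right)C .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:2}. This proof does not depend on \cite{bclv,bcv}.
\end{proof}

\begin{remark}
The lower bound uses a schedule in which the relay listens half of the time and forwards in the other half. In the worst case, full-duplex DF with binning does no better than this schedule.
\end{remark}

\section{Conclusion}\label{sec:con}
Physical degradedness does not make the finite-alphabet REC-SI tractable. Its secrecy capacity cannot be approximated algorithmically within any additive constant, and the obstruction is already present without the eavesdropper. In that case the DF rate guarantees exactly half of the capacity. Our results do not cover the Gaussian REC-SI. They also leave open whether some algorithm approximates $C$ on degraded channels within a multiplicative factor smaller than two.

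\appendices
\section{Two Auxiliary Lemmas}\label{app:lem}
Let $f:\mathcal A\times\mathcal X\to\{0,1\}^\ell$. A \emph{point} is an element of $\mathcal X\times\{0,1\}^\ell$. An element $a\in\mathcal A$ is \emph{incident} with the points $(x,f(a,x))$, $x\in\mathcal X$.

\begin{lemma}\label{lem:f}
Let $u\ge6+\log(|\mathcal A|+1)+\log(|\mathcal X|2^\ell+1)$. There is an $f$, which can be found by finite search, with the following properties.
\begin{enumerate}
\item If $\mu$ and $\nu$ are sub-probability measures on $\mathcal A$ and on the points, with all atoms at most $2^{-\ell}$, then the incident pairs have $(\mu\times\nu)$-measure at most $u2^{-\ell}$.
\item For any set of at most $2^\ell$ points, fewer than $2^\ell$ elements of $\mathcal A$ are incident with more than $u$ of them.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $f$ uniformly at random. Fix at most $2^\ell$ elements and at most $2^\ell$ points. Their number of incidences is a sum of independent indicators with mean at most $2^\ell$. Since $u\ge6$, the Chernoff bound shows that it exceeds $u2^\ell$ with probability at most $2^{-u2^\ell}$. There are at most $2^{(u-6)2^\ell}$ such pairs of sets, so some $f$ has at most $u2^\ell$ incidences for all of them. This gives 2). It also gives 1), because each measure in 1) is a convex combination of measures that put mass $2^{-\ell}$ on each of at most $2^\ell$ elements.
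\end{proof}

\begin{lemma}\label{lem:hash}
Let $G$ be a uniform binary matrix with $h$ rows, independent of $(P,V)$, where $P$ is a bit string.
\begin{enumerate}
\item Let $0<t\le h$, and let $\Lambda(V)$ list the values of $P$ whose probability given $V$ exceeds $2^{-t}$. Then $H(GP|G,V)\ge t\Pr(P\notin\Lambda(V))-2$.
\item If $G$ is square, then $H(P|G,GP)\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Fix $V$, and let $\alpha$ be the probability that $P\notin\Lambda(V)$. Given this event, the collision probability of $GP$, averaged over $G$, is at most $2^{-t}/\alpha+2^{-h}\le2^{1-t}/\alpha$. The entropy is therefore at least $\alpha(t-1+\log\alpha)\ge\alpha t-2$. 2) The kernel of $G$ has expected size less than $2$; apply Jensen's inequality.
\end{proof}

\section{Proof of Theorem \ref{th1}}\label{app:1}
\subsection{Block Systems}
\begin{definition}
A \emph{block system} has a set of $d$ \emph{roles}, partitioned into \emph{types}. Each type is \emph{primary} or a \emph{link}. A link type has two roles and two primary \emph{parent types}, which may coincide. The system also specifies certain sets of roles, called \emph{patterns}. A pattern contains at most one role of each primary type. If it contains a link role, it contains a role of each parent type of that link.

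Given patterns $p_1,\dots,p_n$, a \emph{slot} is a pair $(i,r)$ with $r\in p_i$; we call $i$ its time. The \emph{parents} of a link slot are the slots of its parent types at the same time. A \emph{block} is a set consisting of exactly one slot for each role of one type. An \emph{assembly} is a family of disjoint blocks such that, for each of its link blocks and each parent type, the corresponding parents of the two slots lie in a common block of the family. Its \emph{defect} is the number of uncovered slots divided by $n$.
\end{definition}

We use the following result, which is \cite[Theorem 7.3]{bclv} combined with \cite[Theorem 1.1]{bcv}. We have merged the finitely many challenges of a subgroup test into one condition.

\begin{fact}\label{fact:al}
From a Turing machine one can compute a finite set $\Sigma$, a finite subset $\mathcal K$ of the free group on $\Sigma$, and a family $\mathcal D$ of subsets of $\mathcal K$, with the following property. For an action of the free group on a nonempty finite set, call an element $i$ accepted if $\{g\in\mathcal K:gi=i\}\in\mathcal D$. If the machine halts, then in some action all elements are accepted. Otherwise there is $\lambda>0$ such that in every action at least a fraction $\lambda$ of the elements is not accepted.
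\end{fact}

\begin{proposition}\label{prop:red}
From a Turing machine one can compute a block system with the following property. If the machine halts, some sequence of patterns has an assembly of defect $0$. Otherwise the defects of all assemblies are bounded away from $0$.
\end{proposition}
\begin{proof}
We may enlarge $\mathcal K$ to a ball of radius at least $1$. Let $\sigma$ range over the generators and their inverses. A \emph{view} is a map $\tau$ from $\mathcal K$ to a set of $|\mathcal K|^2$ colors such that $\{g:\tau(g)=\tau(1)\}\in\mathcal D$. Each view $\tau$ gives a primary type, with one role $(\tau,\alpha)$ for each color $\alpha\in\tau(\mathcal K)$. We call $(\tau,\tau(1))$ a \emph{root} role. Each tuple $(\tau,g,\sigma,\tau')$ with $g,\sigma g\in\mathcal K$ gives a link type with parent types $\tau,\tau'$, whose roles we call tail and head. A set of roles is a pattern if:
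\begin{itemize}
\item its primary roles have a common color, and exactly one of them is a root role;
\item it contains the tail of $(\tau,g,\sigma,\tau')$ if and only if it contains $(\tau,\tau(g))$ and $(\tau',\tau'(1))$;
\item if it contains the head of $(\tau,g,\sigma,\tau')$, it contains $(\tau,\tau(\sigma g))$ and $(\tau',\tau'(\sigma))$.
\end{itemize}

Suppose all elements of an action on $\{1,\dots,n\}$ are accepted. Color them greedily so that $i$ differs in color from every other element of $\mathcal K\mathcal Ki$. Let $\tau_i(g)$ be the color of $gi$; then $\tau_i$ is a view. For each $i$, form a primary block by placing the role $(\tau_i,\tau_i(g))$ at time $gi$, for $g\in\mathcal K$. For each $i,g,\sigma$ with $g,\sigma g\in\mathcal K$, form a link block of type $(\tau_i,g,\sigma,\tau_{gi})$ with its tail at time $gi$ and its head at time $\sigma gi$. The primary blocks are disjoint because of the coloring. The link blocks are disjoint because the time and role of a slot determine $i$. The roles at each time form a pattern, and we obtain an assembly of defect $0$.

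Conversely, take an assembly of defect $\delta$. Call a time \emph{sound} if all its slots are covered. Let $i$ be sound, with root role of type $\tau$. Let $i_g$ be the time at which the block of its root slot has the role $(\tau,\tau(g))$, and put $\phi_\sigma(i)=i_\sigma$. By the color rule, $i_g=i$ if and only if $\tau(g)=\tau(1)$. Call $i$ \emph{good} if $i$ and all $i_g$ are sound.

Let $i$ be good, let $g,\sigma g\in\mathcal K$, and let $\tau'$ be the type of the root role at time $i_g$. This time carries the tail of $(\tau,g,\sigma,\tau')$. The condition for parent type $\tau$ places the head of its block at time $i_{\sigma g}$. The condition for $\tau'$ places it at time $\phi_\sigma(i_g)$. Hence $\phi_\sigma(i_g)=i_{\sigma g}$.

In particular $\phi_{\sigma^{-1}}(\phi_\sigma(i))=i$ for good $i$. For each generator $\sigma$, the restriction of $\phi_\sigma$ to good times is thus injective, and we extend it to a permutation. In the resulting action, if $i$ and all $i_g$ are good, induction on the length of $g$ gives $gi=i_g$ for all $g\in\mathcal K$, so $i$ is accepted. Each time meets at most $d$ blocks, so at most $(d+1)^2\delta n$ times fail this condition. If the machine does not halt, then $\delta\ge\lambda/(d+1)^2$.
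\end{proof}

\subsection{The Channels}
Fix a block system with at least one pattern.

{\it Weights:} We choose positive rationals $w_r$, one for each role, and a rational $\gamma<1$ such that:
\begin{itemize}
\item[(W1)] every primary type has total weight $1$, and every link type has total weight $\gamma$;
\item[(W2)] every primary role has weight at least $2d\gamma$;
\item[(W3)] a multiset of roles of total weight $1$ is a primary type, and one of total weight $\gamma$ is a link type.
\end{itemize}
To do so, consider the affine space of all $(w,\gamma)$ satisfying (W1). Take the nonempty open subset where primary weights exceed $1/(2d)$, link weights exceed $\gamma/3$, and $1/(8d^2)<\gamma<1/(4d^2)$. There (W2) holds, and only finitely many multisets can have weight at most $1$. The weight of a multiset is identically $1$ or identically $\gamma$ only if its multiplicities are constant on each type, and then it must be a single type. So (W3) excludes only finitely many hyperplanes, and a rational solution can be found by search.

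Let $b_r\in\{1,\gamma\}$ be the weight of the type of $r$. Let $m\ge2$ be a multiple of all denominators of the weights, and put
\begin{equation}
c=m^2,\qquad u=4c+8,\qquad R_m=(c-m)\sum_rw_r .
\end{equation}
The channel $\mathcal N_m$ is defined as follows.

{\it State and inputs:} The state consists of independent uniform strings $S_r$ of $w_rc$ bits, one for each role. The transmitter sends a string $x_r$ of $b_r(c-m)$ bits for each role. The relay sends a pattern $p$. For each role $r$, it also sends a string of $w_{r'}c$ bits for every other role $r'$ of the same type. Inserting $S_r$ in position $r$ gives a list $a_r$ of $b_rc$ bits, indexed by the roles of that type. We call $a_r$ the \emph{report}.

{\it Interference:} Let $r\in p$. The \emph{full report} $\bar a_r$ is $a_r$ if $r$ is primary. If $r$ is a link role, it is $a_r$ followed by the reports of its two parents. For each type fix a function $f$ as in Lemma~\ref{lem:f}, with $\ell=b_rm$ and the above $u$. Define the point
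\begin{equation}
P_r=\bigl(x_r,f(\bar a_r,x_r)\bigr)\in\{0,1\}^{b_rc}.
\end{equation}

{\it Outputs:} The channel draws independent uniform $w_rc\times b_rc$ binary matrices $G_r$. For $r\in p$ let $y_r=G_rP_r$. For $r\notin p$ let $y_r$ be the first $w_r(c-m)$ bits of $x_r$. The output $Y_2=Y$ consists of $p$, all $G_r$, and all $y_r$. The output $Z$ consists of $p$, all $G_r$, and the first $w_rm$ bits of each $y_r$ with $r\in p$.

This channel has the form required in Theorem~\ref{th1}, and it is computable from the block system and $m$.

\begin{proposition}\label{prop:ach}
If there is an assembly of defect $0$, then $C_s(\mathcal N_m)\ge R_m-d\log(2u+2)$.
\end{proposition}

\begin{proposition}\label{prop:conv}
If $C(\mathcal N_m)>R_m-\sqrt m$, there is an assembly of defect $O(1/\sqrt m)$. The implied constant depends only on the block system and its weights.
\end{proposition}

These propositions imply Theorem~\ref{th1}. Suppose an algorithm approximates $C_s$ or $C$ within an integer $\Delta$. Given a Turing machine, form its block system. If there is no pattern, the machine does not halt. Otherwise run the machine, and in parallel approximate the value for $\mathcal N_m$, for each permitted $m$ with $\sqrt m>d\log(2u+2)+2\Delta$. If the machine halts, all approximations exceed $R_m-\sqrt m+\Delta$. If it does not halt, then $C_s\le C\le R_m-\sqrt m$ for large $m$, so some approximation does not exceed this threshold. This decides the halting problem, a contradiction.

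\subsection{Proof of Proposition \ref{prop:ach}}
{\it Encoding:} Use the channel in frames of length $n_0$, the length of the assembly. The relay sends the patterns of the assembly. Knowing the states of the whole frame, it makes the report at every slot of a block equal to the list of the state strings of that block. By the condition on parents, the full report is also constant on each block. The transmitter draws one uniform string $x$ for each block and sends it at all slots of the block. It sends independent uniform bits through the roles outside the patterns. Its total input $\mathbf X$ is independent of the state and has entropy $n_0R_m$. Let $\mathbf Y,\mathbf Z$ be the outputs of a frame.

{\it Analysis of the receiver:} All slots of a block have the same point $P$, and by (W1) their matrices stack to a uniform square matrix. There are at most $dn_0$ blocks, so Lemma~\ref{lem:hash} gives $I(\mathbf X;\mathbf Y)\ge n_0R_m-dn_0$.

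{\it Analysis of the leakage:} From a block of weight $b$, the eavesdropper obtains $G'P$, where $G'$ is a uniform matrix with $bm$ rows. List the primary blocks before the link blocks, and condition on the reports of all earlier blocks. The report of the present block is still uniform. Let $\bar a,\bar a'$ be conditionally independent copies of its full report. Apply Lemma~\ref{lem:f} to $\bar a$ and the point $(x,f(\bar a',x))$. It gives $\Pr(f(\bar a,x)=f(\bar a',x))\le u2^{-bm}$. The collision probability of $G'P$, averaged over $(x,G')$, is thus at most $(u+1)2^{-bm}$. Hence the entropy of $G'P$ given $\mathbf X$, the matrices and the earlier reports is at least $bm-\log(u+1)$. Summing over blocks gives $I(\mathbf X;\mathbf Z)\le dn_0\log(u+1)$.

The frames form a memoryless wiretap channel from $\mathbf X$ to $(\mathbf Y,\mathbf Z)$. By \cite{ck}, the secrecy rate $[I(\mathbf X;\mathbf Y)-I(\mathbf X;\mathbf Z)]/n_0$ is achievable. \qed

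\subsection{Proof of Proposition \ref{prop:conv}}
We may assume that $m$ is large. Take a deterministic code of length $n\ge m$, with $\lceil2^{n(R_m-\sqrt m)}\rceil$ messages and error probability at most $m^{-2}$.

A quantity is \emph{negligible} if it is $O(n/\sqrt m)$. For numbers, $\lesssim$ and $\approx$ denote inequality and equality up to a negligible term. For sets of slots, $E\sqsubseteq E'$ means that $|E\setminus E'|$ is negligible, and $E\approx E'$ means that $|E\triangle E'|$ is negligible. ``Almost all'' allows negligibly many exceptions. All implied constants are independent of $m$, $n$, the code and the sets involved. For a slot $e=(i,r)$ put $w_e=w_r$ and $b_e=b_r$, and write $w(E)$ and $b(E)$ for the sums over $E$.

\smallskip
{\it Step 1: Choice of one realization.} Let $\mathbf y$ be the concatenation of the strings $y_r$ over all times. Given the patterns, its length is $nR_m+mW$, where $W=O(n)$ is the total weight of the slots. By Fano's inequality, $H(p^n,\mathbf y|M,G^n)=O(nm)$. Hence for each role $r$,
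\[
\sum_iH(y_{i,r}|M,Y^{i-1},p_i,G_{i,r})=O(nm).
\]
At a slot $e=(i,r)$, the matrix $G_e$ is independent of $(P_e,M,Y^{i-1},p_i)$. Apply Lemma~\ref{lem:hash} with $V=(M,Y^{i-1},p_i)$ and $t=w_rc/2$. The expected number of slots with $P_e\notin\Lambda(V)$ is $O(nm/c)=O(n/m)$. The probability that a wrong member of the list is mapped to $y_e$ by $G_e$ is at most $2^{-w_rc/2}$.

Using $\hat M$ for $M$, we therefore obtain estimates $\hat P_e$ that are functions of $Y^n$ alone. Call $e$ \emph{lost} if $\hat P_e\ne P_e$. With probability at least $1/2$, we have $\hat M=M$ and only $O(n/m)$ slots are lost.

Fix $G^n$ so that this event has conditional probability at least $1/2$. Then fix the most frequent pattern sequence $p^n$ within the event. This fixes the slots and $W$, and keeps a fraction $2^{-O(n)}$ of the pairs $(M,S^n)$. Since $\hat M=M$, these give distinct pairs $(\mathbf y,\mathbf s)$ of output and state strings. Let $\KC$ denote Kolmogorov complexity conditioned on the channel, the code, the estimator, $G^n$ and $p^n$. By counting, one of these pairs satisfies
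\begin{equation}\label{eq:inc}
\KC(\mathbf y,\mathbf s)\ge|\mathbf y|+|\mathbf s|-mW-O(n\sqrt m),
\end{equation}
where $|\cdot|$ denotes length. Fix this pair and its set of lost slots. Then
\begin{equation}\label{eq:inc2}
\KC(\mathbf y|\mathbf s)\ge|\mathbf y|-O(nm),\qquad\KC(\mathbf s|\mathbf y)\ge|\mathbf s|-O(nm).
\end{equation}

Any set of slots can be specified with $O(n)$ bits, and logarithmic terms are also $O(n)$. For a set $E$ of slots, let $a_E$ be the list of its reports and put $\rho(E)=\KC(a_E|\mathbf y)/c$. The list has $c\,b(E)$ bits and contains $c\,w(E)$ distinct bits of $\mathbf s$. By \eqref{eq:inc2} and the symmetry of information \cite{livitanyi},
\begin{equation}\label{eq:rank}
w(E)\lesssim\rho(E)\lesssim b(E),\qquad\rho(E\cup E')+\rho(E\cap E')\lesssim\rho(E)+\rho(E').
\end{equation}
Also $E\sqsubseteq E'$ implies $\rho(E)\lesssim\rho(E')$.

\smallskip
{\it Step 2: A family of protocols.} Let one party hold an arbitrary string $\mathbf y'$ of length $|\mathbf y|$, and another an arbitrary string $\mathbf s'$ of length $|\mathbf s|$. Read them as outputs and states, with the fixed $G^n$ and $p^n$. The estimator defines $\hat P_e$ as a function of $\mathbf y'$, with a default value where necessary. The relay's encoder defines $\bar a_e$ as a function of $\mathbf s'$ and of the part of $\mathbf y'$ before the time of $e$; here we disregard the pattern that the encoder would choose.

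Order the slots by time, with primary slots before link slots at each time. Every set $J$ of slots defines a protocol that visits the slots in this order and skips the lost ones. At each moment, the pairs consistent with the messages so far form a product set $\mathcal Y'\times\mathcal S'$. At a slot $e$, a value of $\hat P_e$ is \emph{likely} if it is taken on more than a fraction $2^{-b_em}$ of $\mathcal Y'$. Likely values of $\bar a_e$ are defined in the same way from $\mathcal S'$. The messages are as follows.
\begin{itemize}
\item Each party says whether its value is likely. If neither is, the slot is \emph{tested}.
\item At a tested slot, $\bar a_e$ is announced if $e\in J$, and $\hat P_e$ is announced if $e\notin J$. The other party replies whether $\bar a_e$ and $\hat P_e$ are incident.
\item After the slots of time $i$, the part of $\mathbf y'$ belonging to time $i$ is announced.
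\end{itemize}
The last rule lets the second party compute its reports, however the relay adapts.

By \emph{run $J$} we mean this protocol on the fixed pair $(\mathbf y,\mathbf s)$. All replies in it are positive. Let $F(J)$ be its set of tested slots, and let $J^*=J\cap F(J)$. Let $A(J)$ be the set of slots where $\bar a_e$ is likely or announced, and $Q(J)$ the set where $\hat P_e$ is likely or announced. Every slot that is not lost lies in $A(J)\cup Q(J)$. Whether $e\in A(J)$ does not depend on which slots after $e$ belong to $J$.

For a uniformly random pair $(\mathbf y',\mathbf s')$, and given any past messages, Lemma~\ref{lem:f} shows that $e$ is tested with a positive reply with probability at most $u2^{-b_em}$. The pairs for which this happens at every slot of $F(J)$ thus have density at most $2^{-m\,b(F(J))+O(n\log m)}$. They form a set that contains $(\mathbf y,\mathbf s)$ and is specified by $O(n)$ bits. By \eqref{eq:inc},
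\begin{equation}\label{eq:F}
b(F(J))\lesssim W .
\end{equation}

Below we describe strings by replaying runs. The sets involved and all one-bit messages cost $O(n)$ bits. A likely value is specified by an index of at most $m$ bits, since the current product set is computable from the past messages.

Given $\mathbf s$, describe $\mathbf y$ by replaying run $J$. For $e\in Q(J)$, give $\hat P_e$ by its index if it is likely, and in full otherwise. This determines $y_e=G_e\hat P_e$. Give the other parts of $\mathbf y$ in full. The length is $|\mathbf y|-c\,w(Q(J))+c\,b(F(J)\setminus J)+O(nm)$. By \eqref{eq:inc2}, and then by \eqref{eq:F},
\begin{equation}\label{eq:A}
w(Q(J))\lesssim b(F(J)\setminus J),\qquad w(A(J))\gtrsim W-w(Q(J))\gtrsim b(J^*).
\end{equation}

Let $\Phi=F(\emptyset)$. No report is announced in run $\emptyset$, so given $\mathbf y$ the reports in $A(\emptyset)$ are described by indices alone. By \eqref{eq:rank}, $A(\emptyset)\approx\emptyset$. Then \eqref{eq:F} and \eqref{eq:A} give
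\begin{equation}\label{eq:Phi}
b(\Phi)\approx W.
\end{equation}

For any $J$, let $E$ be the set of $e\in\Phi$ at which $\hat P_e$ is likely in run $J$. Given $\mathbf s$, replay runs $\emptyset$ and $J$ side by side. At each slot that is not lost, give $\hat P_e$ by an index if it is likely in either run, and in full otherwise. The slots given in full lie in $(\Phi\setminus E)\cup A(\emptyset)$. Give the remaining parts of $\mathbf y$ in full. Now \eqref{eq:inc2} yields $W\lesssim b(\Phi\setminus E)$, so $E$ is negligible by \eqref{eq:Phi}. Therefore
\begin{equation}\label{eq:sub}
\Phi\setminus F(J)\sqsubseteq A(J)\ \text{ for all }J,\qquad J\sqsubseteq A(J)\ \text{ for all }J\subseteq\Phi .
\end{equation}

\smallskip
{\it Step 3: The reports in $J$ determine those in $A(J)$ and almost no others.} Let $\Phi_1$ be the set of primary slots in $\Phi$. Call $J\subseteq\Phi$ \emph{admissible} if almost all of its link slots have both parents in $A(J\cap\Phi_1)$. Let $A^+(J)$ be $A(J)$ together with the parents of its link slots. We claim that for admissible $J$,
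\begin{equation}\label{eq:closed}
\rho(J)\approx\rho(A(J))\approx w(A(J))\approx b(J^*),\qquad A^+(J)\approx A(J).
\end{equation}

Given $\mathbf y$, replay runs $J$ and $J\cap\Phi_1$ side by side. If $\bar a_e$ is likely in either run, give its index. Otherwise, if it is announced in either run, give $a_e$ in full. A slot of this second kind lies in $J^*$ or in the negligible set $J\setminus A(J)$. If it is a link slot, the reports of its parents have already been described, apart from negligibly many that we give in full. This describes all reports in $A^+(J)$. Hence $\rho(A^+(J))\lesssim b(J^*)$. If $a_J$ is supplied instead of the reports $a_e$, the same description gives $\rho(A^+(J))\lesssim\rho(J)$. By \eqref{eq:A} and \eqref{eq:rank},
\[
b(J^*)\lesssim w(A(J))\le w(A^+(J))\lesssim\rho(A^+(J))\lesssim b(J^*).
\]
Together with $J\sqsubseteq A(J)$, this proves \eqref{eq:closed}.

It follows that for admissible $J$ and $J'$,
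\begin{equation}\label{eq:mono}
J'\sqsubseteq A(J)\quad\Longrightarrow\quad A(J')\sqsubseteq A(J).
\end{equation}
Indeed, $\rho(A(J)\cap A(J'))\gtrsim\rho(J')\approx\rho(A(J'))$. By \eqref{eq:rank}, the union $A(J)\cup A(J')$ then has rank $\rho$, and hence weight, at most $w(A(J))$ up to a negligible term.

\smallskip
{\it Step 4: Extraction of blocks.} Let $B\subseteq\Phi_1$ and $U\subseteq\Phi\setminus B$. Suppose that $b_e=\beta$ for all $e\in U$, and that $B\cup J$ is admissible for all $J\subseteq U$. Call $U$ \emph{independent over $B$} if, in addition, $\rho(B\cup U)\approx\rho(B)+\beta|U|$. By \eqref{eq:rank}, every subset of $U$ is then independent over $B$. Applying this to $U\cap A(B)$ shows that $U\cap A(B)\approx\emptyset$.

We claim that if $U$ is independent over $B$, there are disjoint blocks of weight $\beta$ with the following properties. The first slot of each block, its \emph{leader}, lies in $U$. Almost all slots of $U$ are leaders. If $[J]$ denotes the union of the blocks with leaders in $J$, then
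\begin{equation}\label{eq:blocks}
A(B\cup J)\approx A(B)\cup[J]\qquad\text{for all }J\subseteq U .
\end{equation}

Put $D(J)=A(B\cup J)\setminus A(B)$. By \eqref{eq:closed} and \eqref{eq:mono}, $w(D(J))\approx\beta|J|$. For $J,J'\subseteq U$, let $E=A(B\cup J)\cup A(B\cup J')$. Then $E\sqsubseteq A(B\cup J\cup J')$. By \eqref{eq:rank} and \eqref{eq:closed}, $\rho(E)\lesssim w(E)$, so
\[
w(E)\gtrsim\rho(B\cup J\cup J')\approx w(A(B\cup J\cup J')).
\]
Thus $D(J\cup J')\approx D(J)\cup D(J')$. For disjoint $J,J'$ the weights add, so $D(J)\cap D(J')\approx\emptyset$. Splitting arbitrary $J,J'$ into three disjoint parts now gives
\begin{equation}\label{eq:hom}
D(J\triangle J')\approx D(J)\triangle D(J').
\end{equation}

For $e\in D(U)$, let $\chi_e(J)=1$ if $e\in D(J)$ and $\chi_e(J)=-1$ otherwise. This is a Boolean function on the subsets of $U$. Let $\omega_k(e)$ be the sum of its squared Fourier coefficients of degree $k$. By \eqref{eq:hom},
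\[
\sum_ew_e\chi_e(J)\chi_e(J')\approx\beta\bigl(|U|-2|J\triangle J'|\bigr).
\]
Take $J$ uniform, and obtain $J'$ by flipping each membership independently with probability $(1-\theta)/2$. Averaging gives
\[
\sum_ew_e\sum_k\theta^k\omega_k(e)\approx\theta\sum_ew_e .
\]
For $\theta=0$ this shows that $\sum_ew_e\omega_0(e)$ is negligible. For $\theta=1/2$ the inner sum is at most $\omega_0+\omega_1/2+(1-\omega_1)/4$. Hence $\sum_ew_e(1-\omega_1(e))$ is negligible.

The Friedgut--Kalai--Naor theorem \cite{fkn}, \cite[Sec.~2.5]{odonnell} states that a $\pm1$-valued function on the cube with $\omega_1\ge1-\delta$ agrees with a single coordinate or its negation outside a fraction $O(\delta)$ of the inputs, with an absolute constant. Let $\pi(e)\in U$ be the best such coordinate for $\chi_e$. The sum over $e$ of the disagreement probabilities is negligible. Discard the negligibly many $e$ for which this probability is $1/2$. For the others, $\pi(e)$ is not later than $e$, because $\chi_e$ does not depend on later coordinates.

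Fix $J$ and take $J'$ uniform. Both $J'$ and $J\triangle J'$ are uniform, and $D(J)\approx D(J')\triangle D(J\triangle J')$. Unless $\chi_e$ disagrees with its approximation at one of these two sets, $e$ lies in the right side exactly when $\pi(e)\in J$. Averaging over $J'$ gives
\[
D(J)\approx\pi^{-1}(J)\qquad\text{for every }J\subseteq U .
\]

Apply this to the set of $j$ with $w(\pi^{-1}(j))>\beta$, and to the set with $w(\pi^{-1}(j))<\beta$. It shows that $\sum_j|w(\pi^{-1}(j))-\beta|$ is negligible. The weights have a fixed common denominator, so almost all fibers have weight exactly $\beta$. By (W3), these fibers are blocks.

Finally, \eqref{eq:sub} and $U\cap A(B)\approx\emptyset$ give $J\sqsubseteq\pi^{-1}(J)$ for every $J$. A slot $j\in U$ outside its own fiber lies in $J\setminus\pi^{-1}(J)$ with probability at least $1/4$ for uniform $J$. So almost all $j$ lie in their own fiber, and are its first slot. Keep the fibers with both properties. The others have negligible total weight, and the claim follows.

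\smallskip
{\it Step 5: A criterion for independence.} A \emph{basis} of $\Psi$ over $B$ is a subset $U\subseteq\Psi$ that is independent over $B$ and satisfies $\Psi\sqsubseteq A(B\cup U)$. Suppose that $b_e=\beta$ on $\Psi$, that every subset of $\Psi$ has a basis over $B$, and that $\Psi\cap A(B)\approx\emptyset$. We claim that a basis $U$ of $\Psi$ satisfies $U\approx\Psi$.

Form the blocks of $U$, and let $\pi$ map each of their slots to its leader. Let $U'$ be a basis of $\Psi\setminus U$. By \eqref{eq:blocks}, $U'\sqsubseteq[U]$. Let $V$ contain one slot of $U'$ from each block that meets $U'$, so that $|V|\gtrsim|U'|/d$.

For $J\subseteq V$ we have $J\subseteq[\pi(J)]$. By \eqref{eq:mono}, $A(B\cup J)\sqsubseteq A(B\cup\pi(J))$. Both sets have weight $\approx\rho(B)+\beta|J|$, so
\[
A(B\cup J)\approx A(B)\cup[\pi(J)].
\]
Thus, for almost all $e\in V$, we have $\pi(e)\in A(B\cup J)$ if and only if $e\in J$. But $\pi(e)$ strictly precedes $e$, because $e\notin U$. For uniform $J\subseteq V$ the two events are therefore independent, and the equivalence fails with probability $1/2$. Hence $V$ is negligible, and so is $U'$. Then $\Psi\setminus U\sqsubseteq A(B\cup U')\approx A(B)$, which proves the claim.

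\smallskip
{\it Step 6: Primary blocks and link blocks.} For $\Psi\subseteq\Phi_1$, runs $\Psi$ and $\Psi^*$ are identical. By \eqref{eq:sub} and \eqref{eq:closed}, $\Psi^*$ is a basis of $\Psi$ over $\emptyset$. By Step 5, $\Phi_1$ is independent over $\emptyset$. Step 4 gives primary blocks with $A(B)\approx[B]$ for all $B\subseteq\Phi_1$.

Let $\Phi_2$ be the set of link slots of $\Phi$ with both parents in $[\Phi_1]$. We show that every $\Psi\subseteq\Phi_2$ has a basis over $\Phi_1$. Build a set $J$ while running the protocol. Put a tested slot $e$ into $J$ if $e\in\Phi_1$, or if $e\in\Psi$ and the leaders of the blocks of both its parents are in $J$. These leaders precede $e$, so the rule is well defined, and $J^*=J$.

Let $B=J\cap\Phi_1$ and $U=J\setminus B$. The parents of the slots of $U$ lie in $[B]\approx A(B)$, which gives admissibility. By \eqref{eq:closed}, $\rho(J)\approx b(J)$, so $U$ is independent over $B$. By Step 4, $A(J)$ consists of $[B]$ and link blocks, up to a negligible set. The slots of $\Phi_1\setminus B$ are primary and are not tested, so \eqref{eq:sub} gives $\Phi_1\setminus B\sqsubseteq[B]$. But almost all slots of $\Phi_1$ lead their own blocks. Therefore $B\approx\Phi_1$, and $U$ is independent over $\Phi_1$.

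Every slot of $\Psi$ lies in $U$, or is not tested, or has a parent in the negligible set $[\Phi_1\setminus B]$. So $\Psi\sqsubseteq A(J)\sqsubseteq A(\Phi_1\cup U)$, and $U$ is a basis.

Almost all slots of $A(\Phi_1)\approx[\Phi_1]$ are primary. By Step 5, $\Phi_2$ is independent over $\Phi_1$. Step 4 gives link blocks with
\begin{equation}\label{eq:link}
A(\Phi_1\cup J)\approx[\Phi_1]\cup[J]\qquad\text{for all }J\subseteq\Phi_2 .
\end{equation}

\smallskip
{\it Step 7: The blocks cover almost all slots.} Let $\eta$ be the weight of the slots outside $[\Phi_1]\cup[\Phi_2]$, and let $\Phi_3=\Phi\setminus(\Phi_1\cup\Phi_2)$. The blocks have total weight $\approx b(\Phi_1\cup\Phi_2)$, so \eqref{eq:Phi} gives $\eta\approx\gamma|\Phi_3|$. Each slot of $\Phi_3$ has an uncovered parent, and each primary slot is a parent of at most $d$ slots. By (W2), $|\Phi_3|\le d\eta/(2d\gamma)$. Hence $\eta\lesssim\eta/2$, and $\eta$ is negligible.

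\smallskip
{\it Step 8: The links respect the primary blocks.} Take any $B\subseteq\Phi_1$, and let $J$ be the set of slots of $\Phi_2$ with both parents in $[B]$. Since $\rho(\Phi_1\cup\Phi_2)\approx b(\Phi_1\cup\Phi_2)$, the set $J$ is independent over $B$. By Step 4, $A(B\cup J)$ consists of $[B]$ and link slots of weight $\gamma|J|$, up to negligible errors. By \eqref{eq:mono} and \eqref{eq:link}, almost all of these link slots lie in $[J]$. Comparing weights gives $A(B\cup J)\approx[B]\cup[J]$. By the last part of \eqref{eq:closed}, almost all parents of slots in $[J]$ lie in $[B]$.

Call a link block with leader $e$ and second slot $e'$ \emph{bad} if some parent of $e'$ is outside the block of the corresponding parent of $e$. This parent of $e'$ is then outside the blocks of both parents of $e$, since those two parents either coincide or have different types. For uniform $B$, with probability at least $1/8$ we have $e\in J$ while this parent lies outside $[B]$. Averaging over $B$ shows that there are negligibly many bad blocks.

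Removing the bad blocks leaves an assembly with $O(n/\sqrt m)$ uncovered slots. \qed

\section{Proof of Theorem \ref{th2}}\label{app:2}
{\it Lower bound:} Let $C_1=\max I(X_1;Y_2|X_2,S)$, and let $C_2=\max[I(U;Y)-I(U;S)]$ be the Gel'fand--Pinsker capacity with joint input $(X_1,X_2)$. The cut-set bound and degradedness give $C\le C_1$. An encoder that controls both inputs can simulate the relay if it receives $Y_2$ as feedback, and such feedback leaves the converse of \cite{gp} valid. Indeed, with $U_i=(M,Y^{i-1},S_{i+1}^n)$, the Csisz\'ar sum identity gives $I(M;Y^n)\le\sum_i[I(U_i;Y_i)-I(U_i;S_i)]$, and $U_i-(X_{1i},X_{2i},S_i)-Y_i$ is a Markov chain. Hence $C\le C_2$.

The value $C_1$ is attained with $X_2$ a function of $S$, and $X_1$ a function of $S$ and a variable $U_1$ independent of $S$. With $U_2$ constant, this gives $I_1=C_1$ and $I_2\ge0$. The value $C_2$ is attained with both inputs functions of $(U,S)$. With $U_2=U$ and $U_1$ constant, this gives $I_2=C_2$. Choose between the two by a fair coin included in $U_2$. Then $R_{\rm DF}\ge\frac12\min\{C_1,C_2\}\ge C/2$.

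{\it Channel model:} Fix an integer $q\ge4$, and let $h\to\infty$. Put $N=q^2$ and $\ell=qh$. The state is a uniform string of $2\ell$ bits. The relay sends a position $j\in\{1,\dots,N\}$ and $N-1$ strings of $2\ell$ bits. Inserting $S$ in position $j$ gives a list $a$ of $N$ strings. The transmitter sends $x\in\{0,1\}^{Nh-\ell}$. Take $f$ from Lemma~\ref{lem:f}, with $u=O(h)$, and let $P=(x,f(a,x))$. The output is $Y_2=Y=(G,GP)$, where $G$ is a fresh uniform $h\times Nh$ binary matrix.

{\it Capacity:} In each frame of $N$ uses, the relay makes $a$ equal to the list of the $N$ states, and the transmitter repeats a uniform $x$. By Lemma~\ref{lem:hash}, $I(x;Y^N)\ge Nh-\ell-1$. Hence
\begin{equation}\label{eq:C}
C\ge h(1-1/q)-1 .
\end{equation}

{\it Analysis of the DF rate:} Take any permitted distribution for $k$ copies of the channel. The randomness of $p(x_2|u_2,s)$ can be included in $U_2$ without decreasing $I_1$ or $I_2$. So we may assume that $T=(U_2,S^k)$ determines $a_1,\dots,a_k$. We may also assume $I(U_1,U_2;S^k)\le kh$, since otherwise $I_2<0$. Put $V_i=(U_1,U_2,Y^{i-1})$. Then
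\begin{equation}\label{eq:budget}
I(U_2;S^k)+I(V_i;T|U_2)=I(V_i;S^k)\le2kh .
\end{equation}

Let $L_i$ be the event that the realized value of $P_i$ has probability at most $2^{-\sqrt h}$ given $T$. Let $\Lambda_i$ list the values of $P_i$ whose probability given $V_i$ exceeds $2^{-h}$. Splitting according to $L_i$ for the first bound, and using Lemma~\ref{lem:hash} for the second, we get
\begin{align*}
I_1&\le\sum_iH(G_iP_i|G_i,T)\le\sum_i\bigl[1+\sqrt h+h\Pr(L_i)\bigr],\\
I_2&\le\sum_i\bigl[h-H(G_iP_i|G_i,V_i)\bigr]\le\sum_i\bigl[2+h\Pr(P_i\in\Lambda_i)\bigr].
\end{align*}
Consequently
\begin{equation}\label{eq:sum}
I_1+I_2\le h\sum_{i=1}^k\bigl[1+\Pr(L_i,\,P_i\in\Lambda_i)+o(1)\bigr].
\end{equation}

Fix $i$. For each value of $U_2$, let $\mathcal B$ be the set of points that belong to $\Lambda_i$ with conditional probability above $2^{h-\ell}$. Since $|\Lambda_i|\le2^h$, we have $|\mathcal B|\le2^\ell$. Let $\mathcal E$ be the set of values of $a_i$ that have probability above $2^{-\ell}$ given $U_2$, or are incident with more than $u$ points of $\mathcal B$. By Lemma~\ref{lem:f}, $|\mathcal E|\le2^{\ell+1}$.

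We use the inequality $\mu(E)\le(D(\mu\|\nu)+1)/\log(1/\nu(E))$. The event in \eqref{eq:sum} implies one of three events.
\begin{enumerate}
\item $a_i\in\mathcal E$. Then $S_i$ lies in a set of at most $N2^{\ell+1}$ strings determined by $U_2$. If $U_2$ and $S^k$ were independent, this would have probability at most $2^{-\ell/2}$ for large $h$. Its true probability is at most $2(I(U_2;S^k)+1)/\ell$.
\item $a_i\notin\mathcal E$, $P_i\in\mathcal B$, and $L_i$ holds. Given $T$, at most $u$ points qualify, so the probability is at most $u2^{-\sqrt h}$.
\item $a_i\notin\mathcal E$, and $a_i$ is incident with a point of $\Lambda_i\setminus\mathcal B$. Apply Lemma~\ref{lem:f} to the measure $P\mapsto2^{-h}\Pr(P\in\Lambda_i|U_2)$ on the points outside $\mathcal B$. If $V_i$ and $T$ were independent given $U_2$, the event would have probability at most $u2^{h-\ell}\le2^{-\ell/2}$. Its true probability is at most $2(I(V_i;T|U_2)+1)/\ell$.
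\end{enumerate}
By \eqref{eq:budget}, the three probabilities sum to at most $4k/q+o(1)$, uniformly in the distribution. Since $\min\{I_1,I_2\}\le(I_1+I_2)/2$, \eqref{eq:C} and \eqref{eq:sum} give
\[
\frac{R^{(k)}_{\rm DF}}{C}\le\frac{1+4k/q}{2(1-1/q)}+o(1).
\]
Choosing first $q$ and then $h$ large completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{shannon} C.~E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol.~28, pp. 656--715, 1949.
\bibitem{wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, pp. 1355--1387, 1975.
\bibitem{ck} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, pp. 339--348, 1978.
\bibitem{ceg} T.~M. Cover and A.~El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, pp. 572--584, 1979.
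\bibitem{gp} S.~I. Gel'fand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, pp. 19--31, 1980.
\bibitem{chenvinck} Y.~Chen and A.~J.~H. Vinck, ``Wiretap channel with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, pp. 395--402, 2008.
\bibitem{gcp} Z.~Goldfeld, P.~Cuff, and H.~H. Permuter, ``Wiretap channels with random states non-causally available at the encoder,'' arXiv:1608.00743.
\bibitem{lai} L.~Lai and H.~El Gamal, ``The relay--eavesdropper channel: Cooperation for secrecy,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, pp. 4005--4019, 2008.
\bibitem{zaidi07} A.~Zaidi, L.~Vandendorpe, and P.~Duhamel, ``Lower bounds on the capacity regions of the relay channel and the cooperative relay-broadcast channel with non-causal side information,'' in \emph{Proc. IEEE ICC}, 2007, pp. 6005--6011.
\bibitem{zaidi10} A.~Zaidi, S.~P. Kotagiri, J.~N. Laneman, and L.~Vandendorpe, ``Cooperative relaying with state available non-causally at the relay,'' arXiv:0911.4704.
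\bibitem{farsani} R.~K. Farsani and F.~Marvasti, ``Capacity bounds for multiuser channels with non-causal channel state information at the transmitters,'' arXiv:1102.3410.
\bibitem{zarmehi} N.~Zarmehi, ``Achievable secrecy rate for the relay eavesdropper channel with non-causal state available at transmitter and relay,'' arXiv:2110.07977.
\bibitem{sigkim} S.~Sigurj\'onsson and Y.-H. Kim, ``On multiple user channels with causal state information at the transmitters,'' arXiv:cs/0508096.
\bibitem{jafar} S.~A. Jafar, ``Capacity with causal and non-causal side information: A unified view,'' arXiv:cs/0511001.
\bibitem{kss} Y.-H. Kim, A.~Sutivong, and S.~Sigurj\'onsson, ``Multiple user writing on dirty paper,'' in \emph{Proc. IEEE ISIT}, 2004.
\bibitem{bclv} L.~Bowen, M.~Chapman, A.~Lubotzky, and T.~Vidick, ``The Aldous--Lyons conjecture I: Subgroup tests,'' arXiv:2408.00110.
\bibitem{bcv} L.~Bowen, M.~Chapman, and T.~Vidick, ``The Aldous--Lyons conjecture II: Undecidability,'' arXiv:2501.00173.
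\bibitem{mip} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, and H.~Yuen, ``$\mathrm{MIP}^*=\mathrm{RE}$,'' arXiv:2001.04383.
\bibitem{elkouss} D.~Elkouss and D.~P\'erez-Garc\'ia, ``Memory effects can make the transmission capability of a communication channel uncomputable,'' arXiv:1601.06101.
\bibitem{li} C.~T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' arXiv:2205.11461.
\bibitem{gaussnet} ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166. Peng's work is reference 11 there.
\bibitem{quantum} ``The uncomputability of quantum capacity,'' arXiv:2612.19998.
\bibitem{chor} B.~Chor and O.~Goldreich, ``Unbiased bits from sources of weak randomness and probabilistic communication complexity,'' \emph{SIAM J. Comput.}, vol.~17, pp. 230--261, 1988.
\bibitem{bbcm} C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, and U.~M. Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, pp. 1915--1923, 1995.
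\bibitem{livitanyi} M.~Li and P.~Vit\'anyi, \emph{An Introduction to Kolmogorov Complexity and Its Applications}, 3rd~ed. Springer, 2008.
\bibitem{fkn} E.~Friedgut, G.~Kalai, and A.~Naor, ``Boolean functions whose Fourier transform is concentrated on the first two levels,'' \emph{Adv. Appl. Math.}, vol.~29, pp. 427--437, 2002.
\bibitem{kn} E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}. Cambridge Univ. Press, 1997.
\bibitem{hw} A.~P. Hekstra and F.~M.~J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, pp. 44--53, 1989.
\bibitem{odonnell} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.
\end{thebibliography}
\end{document}
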